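\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ep}{\hfill$\Box$}
\newcommand{\EXP}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\DELp}{\textnormal{DEL}\ensuremath{^+}}

\title{Directed Exploration in Structured Reinforcement Learning:\\ a Repair and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in a finite ergodic MDP $\phi$ that belongs to a known class $\Phi$. Ok, Proutiere and Tranos proved a regret lower bound $K_\Phi(\phi)\log T$, and their main theorem states that their algorithm DEL attains it up to any factor $1+\gamma$. We show that this statement needs a repair: on a five-armed bandit satisfying all its hypotheses, DEL as printed has regret $T^{1-o(1)}$. We repair the exploration phase and give a short, elementary proof of the theorem, with the same hypotheses and the same constant. The simplified versions for unstructured and Lipschitz MDPs are also covered. All the randomness is absorbed in one random time of finite mean, and one pigeonhole argument replaces the analysis of policy improvement over $A^S$ time intervals.
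\end{abstract}

\section{Introduction}

A learner who knows that its environment belongs to a class $\Phi$ can use observations of one (state, action) pair to rule out others. \citet{opt} quantified this gain for ergodic MDPs. Their Theorem~1 bounds the regret from below by $K_\Phi(\phi)\log T$. Their Theorem~4, the main result, states that the algorithm DEL (Directed Exploration Learning) matches this bound.

The lower bound has a short proof. The proof of the upper bound takes thirteen lemmas (Lemmas 4--16 there). It splits the regret into three terms, cuts time into $A^S+1$ intervals, and argues that the gain of the best well-sampled policy increases in each interval until it is optimal. It also imports deviation inequalities from \citet{combes14} and \citet{magureanu}, and several results from \citet{bk}.

This paper makes three contributions.

1. We show that Theorem~4 of \citet{opt} is false for the algorithm as printed (Proposition~\ref{prop:counter}), so any proof has to modify DEL. We keep three of its four phases, its thresholds and its optimization problem, and we change how the fourth phase uses the solution of that problem.

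2. For the repaired algorithm we prove the bound $(1+\gamma)K_\Phi(\phi)\log T$, for an arbitrary structure and under the original hypotheses (Theorem~\ref{thm:main}). Besides standard facts on ergodic MDPs, the proof consists of three lemmas, two of which are deterministic. The third uses Hoeffding's inequality and union bounds.

3. The same argument gives the bounds for the unstructured and Lipschitz versions, with no continuity hypothesis (Theorem~\ref{thm:lp}). We also include a proof of the lower bound, so that both sides of the result can be checked here.

\section{Related Work}

Asymptotically optimal algorithms were obtained by \citet{gl} for controlled Markov chains, and by \citet{bk} for unstructured ergodic MDPs. The latter paper restricts planning to well-sampled actions, and is the origin of the policy improvement argument described above. DEL combines this design with the bandit algorithm OSSB \citep{ossb}.

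Later work analyzes other algorithms. \citet{imedrl} treat unstructured ergodic MDPs. \citet{dongma} treat general model classes with independent episodes and a known horizon. \citet{bm} and \citet{boone} give matching bounds for communicating MDPs, where the algorithm must also handle navigation and regularize the optimization problem. \citet{balsu} rederives the lower bound of \citet{opt}. We know of no other proof of their upper bound, and of no earlier counterexample to it.

Several of our ingredients are borrowed. Splicing the empirical and the true MDP to obtain a confusing MDP is an idea from the proof of Lemma~14 of \citet{opt}, and property \eqref{eq:keep} below is in the proof of their Lemma~13. The deviation bound is the method of types \citep{ct}. Keeping exploration requests until they are served is in the spirit of DMED \citep{dmed}. Capped exploration rates appear in \citet{dongma}, and \citet{dusa} select among allocations by a strictly convex criterion. What we add is the pigeonhole argument of Lemma~\ref{lem:lock}, and the observation that deviations in KL divergence only need to be controlled on pairs with fewer than $\log^2t$ samples, where counting types suffices.

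\section{Models and Objectives}

Let $\mathcal S$ and $\mathcal A$ be sets of $S$ states and $A$ actions, and let $\cZ=\mathcal S\times\mathcal A$. In an MDP $\phi$, playing $z=(x,a)$ yields a next state with law $p_\phi(\cdot|z)$ and, independently, a reward in $[0,1]$ with mean $r_\phi(z)$. Their joint law is $\phi(z)$. We write $\phi\ll\psi$ if $\phi(z)\ll\psi(z)$ for all $z$, and we set $\kl_{\phi|\psi}(z)=\kl(\phi(z)\,\|\,\psi(z))$. Distances are measured by
\[
\|\phi(z)-\psi(z)\|=|r_\phi(z)-r_\psi(z)|+\max_y|p_\phi(y|z)-p_\psi(y|z)|,\qquad \|\phi-\psi\|=\max_z\|\phi(z)-\psi(z)\|.
\]
A \emph{policy} is a map $f:\mathcal S\to\mathcal A$, which we identify with its graph in $\cZ$. An MDP is \emph{ergodic} if every policy induces an irreducible chain.

\medskip\noindent{\bf The learning problem.} An algorithm $\pi$ knows the structure $\Phi$, a set of MDPs, but not the true MDP $\phi\in\Phi$. In round $t$ it sees the state $X_t$ and picks an action $A_t$. Its regret $R^\pi_T$ is the largest expected total reward achievable in $T$ rounds, minus its own. The initial state is arbitrary throughout. Let $N_t(z)$ be the number of plays of $z$ before round $t$, and let $N_t(x)=\sum_aN_t(x,a)$.\footnote{This is the convention used in the proof of Lemma~13 of \citet{opt}. Their pseudo-code also counts the current visit in $N_t(x)$. Proposition~\ref{prop:counter} holds under either convention.}

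\medskip\noindent{\bf Preliminaries and notations.} Let $(\bB^a_\psi h)(x)=r_\psi(x,a)+\sum_yp_\psi(y|x,a)h(y)$. If $f$ is irreducible under $\psi$, the equations $g+h(x)=(\bB^{f(x)}_\psi h)(x)$ determine its gain $g^f_\psi$ and, up to an additive constant, its bias $h^f_\psi$.

Let $\cC\subseteq\cZ$ contain a non-empty set $\cC(x)$ of actions for each state $x$, and let $\psi(\cC)$ be $\psi$ restricted to these actions. If $\psi(\cC)$ is communicating, the optimality equation $g+h(x)=\max_{b\in\cC(x)}(\bB^b_\psi h)(x)$ has a solution, and in every solution $g$ is the optimal gain \citep[Chapters 8--9]{puterman}. Fix such an $h$. (If $\psi(\cC)$ is not communicating, any $h$ may be used.) Let $H(\psi,\cC)$ be its span, and define, for all $(x,a)\in\cZ$,
\[
\delta(x,a;\psi,\cC)=\max_{b\in\cC(x)}(\bB^b_\psi h)(x)-(\bB^a_\psi h)(x),\qquad \cO(\psi,\cC)=\{z\in\cC:\delta(z;\psi,\cC)=0\}.
\]
If $\psi(\cC)$ is communicating and $f$ is irreducible with stationary law $\mu>0$, then averaging gives
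\begin{equation}\label{eq:avg}
\sum_x\mu(x)\,\delta(x,f(x);\psi,\cC)=g-g^f_\psi .
\end{equation}
So an irreducible $f\subseteq\cC$ is optimal in $\psi(\cC)$ if and only if $f\subseteq\cO(\psi,\cC)$, and in that case $h=h^f_\psi$ up to a constant. For the true MDP and $\cC=\cZ$ we write $g^*,h^*,H,\delta^*$ and $\cO$. We use three standard facts.

\begin{lemma}\label{lem:basic}
Let $\phi$ be ergodic. There are $c\in(0,1)$ and $\varepsilon_0>0$ such that:

\noindent(a) For every algorithm, $|R^\pi_T-\sum_z\delta^*(z)\EXP N_{T+1}(z)|\le H$.

\noindent(b) For every algorithm, a given state is absent from $n$ given consecutive rounds with probability at most $c^{\lfloor n/S\rfloor}$.

\noindent(c) If $\|\psi-\phi\|\le\varepsilon_0$, then $\psi$ is ergodic, and $g^f_\phi<g^{f'}_\phi$ implies $g^f_\psi<g^{f'}_\psi$. If moreover $\cC$ contains an optimal policy of $\phi$, then $\cO(\psi,\cC)\subseteq\cO$, and $\delta(\cdot;\psi,\cC)$ and $H(\psi,\cC)$ are within $O(\|\psi-\phi\|)$ of $\delta^*$ and $H$.
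\end{lemma}

All proofs are in the appendix. We set $\infty\cdot0=0$, and $\log u=0$ for $u<1$.

\section{Regret Lower Bounds}

An algorithm is \emph{uniformly good} if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every ergodic MDP in $\Phi$. Call $\psi\in\Phi$ \emph{confusing} if $\phi\ll\psi$, $\psi=\phi$ on $\cO$, and no policy is optimal for both. Define
\begin{equation}\label{eq:K}
K_\Phi(\phi)=\inf\Big\{\sum_z\eta(z)\delta^*(z):\ \eta\in[0,\infty]^\cZ,\ \sum_z\eta(z)\kl_{\phi|\psi}(z)\ge1\text{ for all confusing }\psi\Big\}.
\end{equation}

\begin{theorem}[\citealp{opt}]\label{thm:lower}
If $\phi\in\Phi$ is ergodic and $\pi$ is uniformly good, then $\liminf_{T\to\infty} R^\pi_T/\log T\ge K_\Phi(\phi)$.
\end{theorem}

Our proof is their change of measure in condensed form, and we claim no novelty for it.

\section{Algorithms}

From now on rewards are Bernoulli. DEL solves a relaxed version of \eqref{eq:K}. For $\zeta>0$, let
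\begin{align*}
\Delta(\psi;\cC,\zeta)&=\big\{\chi\in\Phi\cup\{\psi\}:\ \psi\ll\chi,\ \ \chi=\psi\text{ on }\cO(\psi,\cC),\\
&\hspace{3.3cm}\delta(z;\chi,\cC)\le\zeta\text{ for some }z\notin\cO(\psi,\cC)\big\},\\
\cF(\psi;\cC,\zeta)&=\Big\{\eta\in[0,\infty]^\cZ:\ \sum_z\eta(z)\kl_{\psi|\chi}(z)\ge1\text{ for all }\chi\in\Delta(\psi;\cC,\zeta)\Big\}.
\end{align*}
The \emph{truncated gap} of $z$ is $\delta(z;\psi,\cC)$ if this exceeds $\zeta$, and $0$ otherwise. The problem $P(\psi;\cC,\zeta)$ is to minimize, over $\cF(\psi;\cC,\zeta)$, the sum of the $\eta(z)$ weighted by the truncated gaps. In a solution we always set the coordinates of weight zero to $\infty$, which affects neither cost nor feasibility. Note that
\begin{equation}\label{eq:empty}
\cF(\psi;\cC,\zeta)=\emptyset\quad\text{if some }z\notin\cO(\psi,\cC)\text{ has }\delta(z;\psi,\cC)\le\zeta,
\end{equation}
because $\chi=\psi$ then imposes the constraint $0\ge1$.

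Let $\phi_t$ be the MDP given by the empirical transition frequencies and mean rewards before round $t$, with arbitrary values on unplayed pairs. Put
\begin{gather*}
\zeta_t=\frac1{1+\log\log t},\qquad\gamma_t=(1+\gamma)(1+\log t),\qquad\beta(n)=\frac{\log n}{1+\log\log n},\\
\cC_t=\{(x,a):N_t(x,a)\ge\log^2N_t(x)\},\qquad\cO_t=\cO(\phi_t,\cC_t),\qquad\cF_t=\cF(\phi_t;\cC_t,\zeta_t).
\end{gather*}
The function $\beta$ is non-decreasing. We denote by $\delta_t$ the truncated gaps of $P(\phi_t;\cC_t,\zeta_t)$. The repaired algorithm is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{\DELp$(\gamma)$}\label{alg}
\begin{algorithmic}
\STATE Set the quota $Q(z)\leftarrow0$ for all $z\in\cZ$.
\FOR{$t=1,2,\dots$, with $x=X_t$,}
\IF{$N_t(x,a)<\log^2N_t(x)+1$ for all $a\in\cO_t(x)$}
\STATE {\bf Monotonize:} play a least played action of $\cO_t(x)$.
\ELSIF{$N_t(x,a)<\beta(N_t(x))$ for some $a$}
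\STATE {\bf Estimate:} play a least played action of $x$.
\ELSIF{$(N_t(z)/\gamma_t)_{z\in\cZ}\in\cF_t$}
\STATE {\bf Exploit:} play a least played action of $\cO_t(x)$.
\ELSE
\STATE Let $\eta_t$ solve $P(\phi_t;\cC_t,\zeta_t)$. If there is no solution, let $\eta_t\equiv\infty$.
\STATE $Q(z)\leftarrow\max\{Q(z),\,\min\{\eta_t(z)\gamma_t,\log^2t\}\}$ for all $z\in\cZ$.
\STATE {\bf Explore:} play a least played action of $\cO_t(x)\cup\{a:N_t(x,a)\le Q(x,a)\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whether or not Monotonize is triggered, some $a\in\cO_t(X_t)$ ends round $t$ with at least $\log^2N_t(X_t)+1$ plays. Since $\log^2(n+1)\le\log^2n+1$, and the counts of the other states do not change,
\begin{equation}\label{eq:keep}
\cO_t(y)\cap\cC_{t+1}(y)\ne\emptyset\quad\text{for every state }y.
\end{equation}
As $\cC_1=\cZ$, the sets $\cC_t(y)$ are never empty and the algorithm is well defined.

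The first three phases are those of DEL. In its fourth phase, DEL plays a least played action among those with $N_t(x,a)\le\eta_t(x,a)\gamma_t$. When $\cF_t=\emptyset$, it takes $\eta_t=\infty$ where $\delta_t=0$, and $\eta_t=0$ elsewhere. Thus \DELp{} differs in three ways: an infeasible problem calls for more exploration rather than less, targets are capped at $\log^2t$, and targets are remembered.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any structure with Bernoulli rewards, and let $\phi\in\Phi$ be ergodic. Assume that:

\noindent(i) $\Phi$ contains every $\psi\ll\phi$ that is close enough to $\phi$;

\noindent(ii) problem \eqref{eq:K} has a solution $\eta^*$, unique outside $\cO$;

\noindent(iii) for each $\varepsilon>0$, if $\zeta>0$ is small enough and $\|\psi-\phi\|\le\zeta$, then $P(\psi;\cZ,\zeta)$ has a solution, and its solutions are within $\varepsilon$ of $\eta^*$ outside $\cO$.\footnote{If (iii) is assumed only for one way of selecting a solution, the proof applies when the algorithm uses that selection.}

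\noindent Then for every $\gamma>0$, $\pi=\DELp(\gamma)$ satisfies
\[
\limsup_{T\to\infty}\frac{R^\pi_T}{\log T}\le(1+\gamma)K_\Phi(\phi).
\]
\end{theorem}

These are the hypotheses and the conclusion of Theorem~4 of \citet{opt}. The idea of the proof is as follows. As long as $\cC_t$ contains no optimal policy, an MDP very close to $\phi$ lies in $\Delta(\phi_t;\cC_t,\zeta_t)$, and the data cannot reject it. The algorithm therefore keeps requesting pairs that have fewer than $\log^2t$ samples, and by ergodicity each request is followed by the play of such a pair within $\sqrt t$ rounds. But only $O(\log^2t)$ such plays can occur before $t$. So an optimal policy enters $\cC_t$, and by \eqref{eq:keep} one is present from then on. We never need to know which pairs are requested, or how the intermediate policies compare.

\medskip\noindent{\bf Unstructured and Lipschitz MDPs.} Let $\Phi$ be the set of MDPs such that $|r(z)-r(z')|$ and $\|p(\cdot|z)-p(\cdot|z')\|_1$ are at most $\ell(z,z')$ for all $z,z'$. The Lipschitz structure has $\ell(z,z')=Ld(x,x')^\alpha+L'd(a,a')^{\alpha'}$, with $d$ the Euclidean distance. The unstructured case has $\ell(z,z)=0$ and $\ell=\infty$ elsewhere. Let $K_\ell(\phi)$ be the minimum of $\sum_{z\notin\cO}\eta(z)\delta^*(z)$ over $\eta\in[0,\infty)^{\cZ\setminus\cO}$ subject to
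\begin{equation}\label{eq:lp}
\sum_{z\notin\cO}\eta(z)\Big[\frac{\delta^*(z')}{H+1}-2\ell(z,z')\Big]_+^2\ge2\qquad\text{for all }z'\notin\cO.
\end{equation}
In the Lipschitz case this is the constant $K_{\rm lip}(\phi)$ of \citet{opt}. In the unstructured case it is at most their $K_{\rm un}(\phi)=2(H+1)^2SA/\delta_{\min}$, where $\delta_{\min}=\min_{z\notin\cO}\delta^*(z)$.

The \emph{simplified} \DELp{} uses the following set $\cF_t$. Let $\cU_t=\{z:\delta_t(z)>0\}$ and $H_t=H(\phi_t,\cC_t)$. We require \eqref{eq:lp} with $\cU_t,\delta_t,H_t$ in place of $\cZ\setminus\cO,\delta^*,H$, and we require $\eta=\infty$ outside $\cU_t\cup\cO_t$. If $\phi_t\notin\Phi$, we set $\cF_t=\emptyset$. The last two rules are ours. The first handles ties, and the second reflects that \eqref{eq:lp} is derived for Lipschitz MDPs only. Given $\kappa\ge0$, the vector $\eta_t$ minimizes $\|\delta_t\eta\|_1+\kappa\|\delta_t\eta\|_2$ over $\cF_t$, with products taken coordinatewise. For $\kappa=0$ this is the original objective.

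\begin{theorem}\label{thm:lp}
Let $\Phi$ be unstructured or Lipschitz, and let $\phi\in\Phi$ be ergodic and satisfy (i). Suppose that $\kappa>0$, or that $\kappa=0$ and the linear program \eqref{eq:lp} has a unique solution. Then for every $\gamma>0$ the simplified $\DELp(\gamma)$ satisfies $\limsup_{T\to\infty}R^\pi_T/\log T\le(1+\gamma)(1+\kappa)K_\ell(\phi)$.
\end{theorem}

In the unstructured case, (i) and uniqueness are automatic, so $\kappa=0$ gives $(1+\gamma)K_{\rm un}(\phi)$ for every ergodic $\phi$. In the Lipschitz case, $\kappa=0$ gives $(1+\gamma)K_{\rm lip}(\phi)$ when (ii) holds for the program in use. Without uniqueness, small positive $\gamma$ and $\kappa$ still give any prescribed factor above $1$.

Finally, the algorithm could not have been left as it was.

\begin{proposition}\label{prop:counter}
Let $\Phi$ be the set of all MDPs with one state, five actions and Bernoulli rewards, and let $\phi$ have means $(\frac34,\frac12,\frac12,\frac12,\frac12)$. Then (i)--(iii) hold and $K_\Phi(\phi)<\infty$. For every $\gamma>0$, \textnormal{DEL}$(\gamma)$ as printed in \citet{opt} has regret $T^{1-o(1)}$, and so do its two simplified versions.
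\end{proposition}

The faulty step is near the end of the proof of their Lemma~14. It asserts that an accurately estimated action that does not improve the current restricted policy has estimated gap above $\zeta_t$. This fails for actions tied with that policy.

\section{Extensions and Future Work}

The proof uses the form of $\cF_t$ only in \eqref{eq:deficit} and in Lemma~\ref{lem:conv}, so it applies to any relaxation of \eqref{eq:K} with these two properties. Proposition~\ref{prop:counter} exploits the way DEL treats infeasible problems. Our proof also uses the cap and the memory in $Q$, and we have not shown that these two are necessary. Like the original statement, Theorem~\ref{thm:main} makes no claim about MDPs that violate (i)--(iii). It would be interesting to find an equally short argument on the boundary of $\Phi$, or for communicating MDPs.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}

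(a) We have $r_\phi(x,a)=g^*+h^*(x)-\sum_yp_\phi(y|x,a)h^*(y)-\delta^*(x,a)$. So the expected total reward of any algorithm is
\[
Tg^*+h^*(X_1)-\EXP h^*(X_{T+1})-\sum_z\delta^*(z)\EXP N_{T+1}(z).
\]
The last sum is non-negative, and vanishes for an optimal policy. Hence the best expected total reward, minus $Tg^*+h^*(X_1)$, lies in $[-\max h^*,-\min h^*]$. Subtracting gives (a).

(b) Fix a state $y$ and let $U_0=\{y\}$. Obtain $U_{k+1}$ by adding to $U_k$ the states from which every action leads to $U_k$ with positive probability. If $U_{k+1}=U_k\ne\mathcal S$, some policy never enters $U_k$ from outside, contradicting ergodicity. So $U_{S-1}=\mathcal S$. Let $p\in(0,1)$ be a lower bound on the positive transition probabilities. Whatever the past, $y$ occurs among the next $S$ states with probability at least $p^S$. Take $c=1-p^S$.

(c) Near $\phi$, positive transition probabilities stay positive, so $\psi$ is ergodic. With the bias set to $0$ at a fixed state, $(g^f_\psi,h^f_\psi)$ solves a non-singular linear system, and is therefore a smooth function of $(r_\psi,p_\psi)$. There are finitely many policies, so strict inequalities between gains persist near $\phi$. If $\cC$ contains an optimal policy of $\phi$, it follows that every $f\subseteq\cO(\psi,\cC)$ is optimal for $\phi$. The gaps and spans of $\psi(\cC)$ and $\phi$ are then computed from $h^f_\psi$ and $h^f_\phi$, which differ by $O(\|\psi-\phi\|)$. \ep

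\section{Proof of Theorem~\ref{thm:lower}}

Let $\psi$ be confusing. It is ergodic because $\phi\ll\psi$, and in some state $x$ no action is optimal for both MDPs. Let $E$ be the event that actions of $\cO(x)$ are played in $x$ at least $T/\log^3T$ times up to round $T$.

Under $\phi$, with probability tending to $1$, the state $x$ occurs in every run of $\lceil\log^2T\rceil$ rounds up to $T$ (Lemma~\ref{lem:basic}(b)), and at most $\sqrt T$ plays are suboptimal (Lemma~\ref{lem:basic}(a) and Markov's inequality). So $\Pr_\phi(E)\to1$. Under $\psi$ the plays counted in $E$ are suboptimal, so $\Pr_\psi(E)\le T^{-1+o(1)}$. The chain rule and the data processing inequality for relative entropy give
\[
\sum_{z\notin\cO}\EXP_\phi[N_{T+1}(z)]\,\kl_{\phi|\psi}(z)\ge\Pr_\phi(E)\log\frac1{\Pr_\psi(E)}-\log2\ge(1-o(1))\log T .
\]
We may assume that $\liminf R^\pi_T/\log T$ is finite. Take a subsequence that attains it and along which $\EXP_\phi N_{T+1}(z)/\log T$ has a limit $\eta(z)$ for each $z\notin\cO$. Put $\eta=0$ on $\cO$. By Lemma~\ref{lem:basic}(a), the liminf equals $\sum_z\eta(z)\delta^*(z)$. For every $\varepsilon>0$, the vector $\eta+\varepsilon$ is feasible in \eqref{eq:K}; adding $\varepsilon$ takes care of infinite divergences. Let $\varepsilon\to0$. \ep

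\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\psi_t$ be the MDP that equals $\phi_t$ on $\cC_t$ and $\phi$ elsewhere. The first lemma contains all the probability in the proof, and holds for any algorithm.

\begin{lemma}\label{lem:tau}
There are random variables $M,\tau\ge1$, with $\EXP M^4<\infty$ and $\EXP\tau<\infty$, such that almost surely

\noindent(a) $\|\phi_t(z)-\phi(z)\|\le N_t(z)^{-1/5}$ whenever $N_t(z)\ge M$,

\noindent and, for all $t\ge\tau$:

\noindent(b) each state $x$ occurs in every run of $\lfloor\sqrt t\rfloor$ consecutive rounds before $t$, and $N_t(x)\ge t^{1/3}$;

\noindent(c) $\psi_t\in\Phi$ and $\|\psi_t-\phi\|\le\varepsilon_0$;

\noindent(d) $\sum_{z\notin\cC_t}N_t(z)\kl_{\phi_t|\phi}(z)<\gamma_t$.
\end{lemma}

We may and do take $\tau$ larger than any given deterministic constant.

\begin{lemma}\label{lem:lock}
Under \DELp, $\min_zN_t(z)\ge\sqrt{\log t}$ for all $t\ge2\tau$, and $\cO_t\subseteq\cO$ for all $t\ge4\tau$.
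\end{lemma}

\begin{lemma}\label{lem:conv}
For each $\varepsilon>0$ there is a deterministic $t_\varepsilon$ with the following property. If $t\ge t_\varepsilon$, $\cO_t\subseteq\cO$, $\phi_t\ll\phi$ and $\|\phi_t-\phi\|\le(\log t)^{-1/10}$, then $\eta_t\le\eta^*+\varepsilon$ outside $\cO$.
\end{lemma}

The theorem follows at once. Fix $z\notin\cO$ and $\varepsilon>0$, and consider an update of $Q(z)$ in a round $s\le T$. If $s\ge\max\{4\tau,t_\varepsilon\}$ and $\sqrt{\log s}\ge M$, the three lemmas give $\eta_s(z)\le\eta^*(z)+\varepsilon$. (Here $\phi_s\ll\phi$ because every pair has been played.) Otherwise $\log^2s\le4\tau+t_\varepsilon+M^4$. From round $4\tau$ on, $z$ is played only by Estimate, with $N_t(z)<\beta(t)$, or by Explore, with $N_t(z)\le Q(z)$. Looking at the last play of $z$ up to round $T$, we get
\[
N_{T+1}(z)\le(\eta^*(z)+\varepsilon)\gamma_T+\beta(T)+4\tau+t_\varepsilon+M^4+1 .
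\]
Take expectations, apply Lemma~\ref{lem:basic}(a), and divide by $\log T$. Since $\beta(T)=o(\log T)$, letting $T\to\infty$ and then $\varepsilon\to0$ yields
$\limsup R^\pi_T/\log T\le(1+\gamma)\sum_{z\notin\cO}\eta^*(z)\delta^*(z)=(1+\gamma)K_\Phi(\phi)$. \ep

\subsection{Proof of Lemma~\ref{lem:tau}}

Draw in advance, independently for each $z$, an i.i.d.\ sequence with law $\phi(z)$. The $n$-th play of $z$ reveals its $n$-th term.

(a) By Hoeffding's inequality, the probability that the estimate of some pair from its first $n$ samples has error above $n^{-1/5}$ is at most $2SA(S+1)\exp(-n^{3/5}/2)$. Let $M-1$ be the last such $n$, or $0$ if there is none. Since $3/5>1/2$, we have $\EXP e^{3\sqrt M}<\infty$, and in particular $\EXP M^4<\infty$.

It remains to show that the last failure of each of (b), (c) and (d) has finite mean.

(b) By Lemma~\ref{lem:basic}(b), the first claim fails at $t$ with probability at most $St\,c^{\lfloor\sqrt t/S\rfloor}$. This is summable even after multiplication by $t$. For large $t$ the first claim implies the second.

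(c) Under (b), each pair of $\cC_t$ has at least $\frac19\log^2t$ samples, which is at least $M$ when $t\ge e^{3\sqrt M}$. Then $\psi_t\ll\phi$ and $\|\psi_t-\phi\|\le(\frac19\log^2t)^{-1/5}$. By (i), this gives (c) once $t$ also exceeds a constant.

(d) The empirical law of $n$ samples from a law $\nu$ on a finite set equals a given $\nu'$ with probability at most $e^{-n\kl(\nu'\|\nu)}$. Indeed, on that event this number is the likelihood ratio of $\nu^{\otimes n}$ to $\nu'^{\otimes n}$.

Suppose that (d) fails at some $t\in[e^k,e^{k+1})$. Put $n_z=N_t(z)$ outside $\cC_t$ and $n_z=0$ on $\cC_t$, so that $n_z\le(k+1)^2$ for all $z$. Record in a table, for each $z$, the number of transitions to each state and the number of unit rewards among its first $n_z$ samples. The table determines the $n_z$ and the sum in (d), and there are at most $((k+1)^2+1)^{SA(S+1)}$ tables. By independence, the samples match a given table whose sum is at least $(1+\gamma)k$ with probability at most $e^{-(1+\gamma)k}$. So the last failure of (d) has mean at most
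\[
\sum_{k\ge0}e^{k+1}\,((k+1)^2+1)^{SA(S+1)}\,e^{-(1+\gamma)k}<\infty .\tag*{$\Box$}
\]

\subsection{Proof of Lemma~\ref{lem:lock}}

{\bf Step 1: pigeonhole.} Call round $u$ \emph{light} if $N_u(X_u,A_u)<\log^2u+1$. All Monotonize and Estimate rounds are light. At most $SA(\log^2t+2)$ rounds before $t$ are light. Hence, for $t$ larger than a constant,
\begin{center}
$[t/2,t)$ contains a run $I$ of $\lfloor\sqrt t\rfloor$ consecutive rounds, none of which is light.
\end{center}
Let $t\ge2\tau$. By Lemma~\ref{lem:tau}(b), each state $x$ occurs at some $u\in I$. That round is neither Monotonize nor Estimate, so $N_u(x,a)\ge\beta((t/2)^{1/3})\ge\sqrt{\log t}$ for all $a$. This proves the first claim.

\medskip\noindent{\bf Step 2: good rounds persist.} Call round $u$ \emph{good} if $\cC_u$ contains an optimal policy of $\phi$, and \emph{bad} otherwise. We have $\phi_u(\cC_u)=\psi_u(\cC_u)$. So if $u\ge\tau$ is good, Lemmas~\ref{lem:tau}(c) and~\ref{lem:basic}(c) give $\cO_u\subseteq\cO$, and then $u+1$ is good by \eqref{eq:keep}. It thus suffices to show that every $t\ge4\tau$ is good.

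\medskip\noindent{\bf Step 3: bad rounds call for a poorly sampled pair.} We claim that if $u\ge2\tau$ is bad, then
\begin{equation}\label{eq:deficit}
\text{for every }\eta\in\cF_u\text{ there is }z\notin\cC_u\text{ with }N_u(z)<\eta(z)\gamma_u .
\end{equation}
Let $f$ be optimal for $\phi$. By Lemma~\ref{lem:basic}(c), its gain under $\psi_u$ exceeds that of every policy in $\cC_u$. By \eqref{eq:avg}, some pair $z'$ has
\begin{equation}\label{eq:neg}
\delta(z';\psi_u,\cC_u)<0,
\end{equation}
and necessarily $z'\notin\cC_u$. Moreover $\psi_u\in\Phi$, $\psi_u=\phi_u$ on $\cC_u\supseteq\cO_u$, and $\phi_u\ll\psi_u$ because every pair has been played. So $\psi_u\in\Delta(\phi_u;\cC_u,\zeta_u)$, and every $\eta\in\cF_u$ satisfies $\sum_{z\notin\cC_u}\eta(z)\kl_{\phi_u|\phi}(z)\ge1$. Comparing with Lemma~\ref{lem:tau}(d) gives \eqref{eq:deficit}.

\medskip\noindent{\bf Step 4: conclusion.} Suppose that $t\ge4\tau$ is bad, and take $I$ from Step~1. By Step~2 all rounds of $I$ are bad. By \eqref{eq:deficit}, $N_u/\gamma_u\notin\cF_u$ for $u\in I$, so they are all Explore rounds.

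Let $u$ be the first round of $I$. Some $z=(x,a)\notin\cC_u$ has $N_u(z)<\eta_u(z)\gamma_u$: this is \eqref{eq:deficit} if $\eta_u\in\cF_u$, and it holds for any $z\notin\cC_u$ if $\eta_u\equiv\infty$. Since also $N_u(z)<\log^2u$, the update in round $u$ makes $Q(z)\ge N_u(z)$. Let $v\ge u$ be the first visit to $x$ in $I$. Then $N_v(z)=N_u(z)\le Q(z)$, so the action chosen in round $v$ has been played in $x$ at most $N_u(z)<\log^2v$ times. Round $v$ is light, a contradiction. \ep

\subsection{Proof of Lemma~\ref{lem:conv}}

We may assume $\cO\ne\cZ$. Since $\zeta_t\to0$ and $(\log t)^{-1/10}=o(\zeta_t)$, the lemma follows from (iii) once we check that $P(\phi_t;\cC_t,\zeta_t)$ and $P(\phi_t;\cZ,\zeta_t)$ are the same problem for large $t$.

First, (iii) forces $\phi$ to have a single optimal policy $f$. Suppose that $a\ne b$ are both optimal in $x$, and fix a small $\zeta$. Obtain $\psi$ by moving $r_\phi(x,a)$ slightly, up or down. This changes the best gain among policies using $(x,a)$, but not among those using $(x,b)$. So one of the two pairs is not optimal for $\psi$. By Lemma~\ref{lem:basic}(c), its gap is at most $\zeta$ if the move is small enough. By \eqref{eq:empty}, $P(\psi;\cZ,\zeta)$ has no solution, contrary to (iii).

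Now let $\cC$ be $\cC_t$ or $\cZ$. For large $t$, Lemma~\ref{lem:basic}(c) gives $\cO(\phi_t,\cC)=f$ in both cases. The two objectives therefore agree, both being computed from $h^f_{\phi_t}$. To compare the constraints, let $\chi=\phi_t$ on $f$, so that $f$ is irreducible under $\chi$, and put
\[
\delta^f(x,a)=g^f_\chi+h^f_\chi(x)-(\bB^a_\chi h^f_\chi)(x).
\]
If either $\delta^f$ or $\delta(\cdot;\chi,\cC)$ is positive at all pairs outside $f$, then $f$ is optimal in $\chi(\cC)$, and the two functions coincide by the remark after \eqref{eq:avg}. So the last condition defining $\Delta(\phi_t;\cC,\zeta_t)$ holds if and only if $\delta^f(z)\le\zeta_t$ for some $z\notin f$. This does not depend on $\cC$. \ep

\section{Proof of Theorem~\ref{thm:lp}}

Assume $\cO\neq\cZ$, as otherwise the regret is bounded. Let $\eta^*$ now minimize $J(\eta)=\|\delta^*\eta\|_1+\kappa\|\delta^*\eta\|_2$ subject to \eqref{eq:lp}. It is unique: by assumption if $\kappa=0$, and because $J$ is a strictly convex norm if $\kappa>0$. As $\|\cdot\|_2\le\|\cdot\|_1$, we have $\sum_{z\notin\cO}\eta^*(z)\delta^*(z)\le(1+\kappa)K_\ell(\phi)$. By Appendix~\ref{app:main}, it suffices to prove \eqref{eq:deficit} and Lemma~\ref{lem:conv} for the new $\cF_t$ and $\eta_t$.

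\medskip\noindent{\bf Proof of \eqref{eq:deficit}.} Let $\eta\in\cF_u$, so that $\phi_u\in\Phi$, and take $z'\notin\cC_u$ from \eqref{eq:neg}. If $\delta_u(z')=0$, then $\eta(z')=\infty$ and we are done. Otherwise put
\[
w(z)=\max\big\{|r_{\phi_u}(z)-r_{\psi_u}(z)|,\ \|p_{\phi_u}(\cdot|z)-p_{\psi_u}(\cdot|z)\|_1\big\}.
\]
The gaps of $\phi_u$ and $\psi_u$ relative to $\cC_u$ use the same bias function, so
\[
\delta_u(z')<\delta(z';\phi_u,\cC_u)-\delta(z';\psi_u,\cC_u)\le(H_u+1)\,w(z').
\]
Both MDPs lie in $\Phi$, so $w(z)\ge w(z')-2\ell(z,z')$ for all $z$. Pinsker's inequality gives $2\kl_{\phi_u|\psi_u}(z)\ge w(z)^2$. The constraint indexed by $z'$ therefore implies $\sum_z\eta(z)\kl_{\phi_u|\psi_u}(z)\ge1$. This sum equals $\sum_{z\notin\cC_u}\eta(z)\kl_{\phi_u|\phi}(z)$, and Lemma~\ref{lem:tau}(d) concludes as before.

\medskip\noindent{\bf Proof of Lemma~\ref{lem:conv}.} Take any sequence of inputs $(t,\phi_t,\cC_t)$ that satisfy the conditions of the lemma, with $t\to\infty$. It suffices to show that $\eta_t\to\eta^*$ outside $\cO$. By (i), eventually $\phi_t\in\Phi$. By Lemma~\ref{lem:basic}(c), the estimated gaps and span have error $o(\zeta_t)$. So eventually $\cU_t=\cZ\setminus\cO$, and the coefficients of the objective and of the constraints converge to their true values. For each $\lambda>1$, the vector $\lambda\eta^*$, completed by $\infty$ on $\cO$, is then eventually feasible. Hence $\eta_t$ is bounded outside $\cO$, and each of its limit points $\eta$ satisfies \eqref{eq:lp} and $J(\eta)\le J(\eta^*)$. By uniqueness, $\eta=\eta^*$. \ep

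\section{Proof of Proposition~\ref{prop:counter}}

{\bf The hypotheses hold.} Identify an MDP with its vector of means, and let $\mathrm{kl}$ be the Bernoulli divergence. Hypothesis (i) is trivial, and (ii) holds with $\eta^*(a)=1/\mathrm{kl}(\frac12,\frac34)$ for $a\ne1$. For $\psi$ near $\phi$ and small $\zeta$, the set $\Delta(\psi;\cZ,\zeta)$ consists of the $\chi\gg\psi$ with $\chi_1=\psi_1$ and $\chi_a\ge\psi_1-\zeta$ for some $a\ne1$. The solution is $\eta(a)=1/\mathrm{kl}(\psi_a,\psi_1-\zeta)$ for $a\neq1$, which gives (iii). The set $\Phi$ is also a Lipschitz structure: place the actions at distinct integers and take $L'=\alpha'=1$.

The only property of the feasible set used below is \eqref{eq:empty}. It also holds for the two simplified sets of \citet{opt}, where the constraint indexed by a non-optimal pair of truncated gap zero reads $0\ge2$.

\medskip\noindent{\bf DEL when action 1 never pays.} Run DEL on $\phi^0=(0,\frac12,\frac12,\frac12,\frac12)$. Let $B=\{2,3,4,5\}$ and $n_t=\min_{a\in B}N_t(a)$. The statements in this part hold almost surely for all large $t$.

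Step~1 of the proof of Lemma~\ref{lem:lock} uses only the first two phases, so it applies to DEL. With Lemma~\ref{lem:tau}(a), it shows that the empirical means in $B$ are $\frac12+o(\zeta_t)$. Hence $\delta_t=0$ on $B$. Every action of $B$ is then a candidate in Estimate, in Explore (where $\eta_t=\infty$ on $B$), and in Exploit (where $B\subseteq\cO_t$ by \eqref{eq:empty}). These phases therefore play an action whose count is at most $n_t$. Monotonize plays one whose count is below $\log^2t+1$. It follows that
\[
(t-1)/5\le\max_aN_t(a)\le\max\{n_t,\log^2t+1\}+1 .
\]
So $n_t$ grows linearly, $B\subseteq\cC_t$, and the counts in $B$ lie in $\{n_t,n_t+1\}$.

A binomial variable with parameters $(n,\frac12)$ takes each value with probability $O(n^{-1/2})$. So for any four sample sizes in $\{n,n+1\}$, the four empirical means coincide with probability $O(n^{-3/2})$. By the Borel--Cantelli lemma, the empirical means in $B$ are eventually never all equal. Then $B\not\subseteq\cO_t$, so $\cF_t=\emptyset$ by \eqref{eq:empty}. Since $\delta_t(1)>0$, DEL sets $\eta_t(1)=0$, and action $1$ is played only by Estimate. With $m=2\beta(T)$, we conclude that $\Pr_{\phi^0}(N_{T+1}(1)\le m)\to1$.

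\medskip\noindent{\bf Change of measure.} A history in which action $1$ is played at most $m$ times is at least $4^{-m}$ times as likely under $\phi$ as under $\phi^0$. Under $\phi$, each play in $B$ costs $\frac14$. As $m=o(\log T)$, the regret under $\phi$ is at least
\[
\tfrac14\,(T-m)\,4^{-m}\,(1-o(1))=T^{1-o(1)} .\tag*{$\Box$}
\]

\end{document}
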